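# A SHORT PROOF OF THE r-ORDER THEOREM FOR INEXACT SECANT METHODS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Consider the system $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$. A step of Newton's method requires the solution of a linear system, and an approximate solution leaves a residual:

$$F'(x_k)(x_{k+1}-x_k)=-F(x_k)+r_k .$$

Dembo, Eisenstat and Steihaug [4] described the convergence of these iterates in terms of the residuals $r_k$. In [2], Cătinaş obtained the corresponding results for the secant (chord) method, where a divided difference takes the place of the derivative.

**Definition 1.1.** [5] *A first order divided difference of $F$ assigns to distinct points $x,y\in\mathbb R^n$ an operator $[x,y;F]\in\mathcal L(\mathbb R^n)$ in such a way that*

1) $[x,y;F](y-x)=F(y)-F(x)$;
2) $[x,y;F]\to F'(z)$ *as* $x,y\to z$, *whenever $F'(z)$ exists.*

We put $[x,x;F]=F'(x)$ where the derivative exists. Symmetry in $x$ and $y$ is not assumed. The inexact chord method is

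$$[x_{k-1},x_k;F](x_{k+1}-x_k)=-F(x_k)+r_k,\qquad k\ge1,\tag{1.1}$$

with starting points $x_0,x_1$. We fix a norm on $\mathbb R^n$, use the induced operator norms, and keep the standing assumptions of [2]:

C1) $F(x^*)=0$;
C2) $F$ is continuously Fréchet differentiable at $x^*$;
C3) $A=F'(x^*)$ is nonsingular.

Let $\varphi=\frac{1+\sqrt5}{2}$. The main result of [2], Theorem 3.9, concerns iterates (1.1) that converge to $x^*$. It states that they have r-order at least $\varphi$ if and only if the residuals do. It assumes that $F'$ is Hölder continuous at $x^*$ with exponent $\varphi-1$. For the "if" part it also assumes a bound on second order divided differences and a smallness condition on two consecutive errors.

In this note we derive that result from one identity and a one-line induction (Theorem 3.4). Of the three additional assumptions we use only the bound on second order divided differences, and the proof covers every order $p\in(1,\varphi]$. The same identity gives short proofs of the other two theorems of [2], on local and on superlinear convergence.

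The tools are classical. For $r_k=0$ the identity is the error formula of the secant method. For scalar equations, both this formula and the rescaling of the errors that leads to a Fibonacci-type bound appear in [1, Sec. 2.3] and [9, Sec. 3]. The operator setting goes back to work such as [8], and r-orders of recurrences are treated in [7, Sec. 9.2]. Related later work includes [3], on q-orders of perturbed Newton iterations, and [6], on inexact secant steps for a scalar semismooth equation. The only earlier proof of the r-order theorem for (1.1) known to us is the one in [2], which compares the divided difference with $F'(x^*)$, as in [4]. Our contribution is to show that the classical argument, written at the *older* point $x_{k-1}$, absorbs the residual and makes that comparison unnecessary. All proofs below start from the definitions.

## 2. LOCAL CONVERGENCE OF THE INEXACT CHORD ITERATES

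Write

$$e_k=x_k-x^*,\qquad B_k=[x_{k-1},x_k;F],\qquad D_k=[x^*,x_k;F].$$

Then $F(x_k)=D_ke_k$ by C1). By Definition 1.1, C2), C3) and the continuity of inversion, $[x,y;F]$ is nonsingular for $x,y$ near $x^*$, and

$$[x,y;F]\to A,\qquad [x,y;F]^{-1}\to A^{-1}\qquad\text{as }x,y\to x^*.\tag{2.1}$$

**Lemma 2.1.** *Each step of* (1.1) *satisfies*

$$B_ke_{k+1}-r_k=(B_k-D_k)e_k=(B_k-D_{k-1})e_{k-1}.\tag{2.2}$$

*Proof.* By (1.1), and then by $B_k(e_k-e_{k-1})=F(x_k)-F(x_{k-1})$,

$$B_ke_{k+1}-r_k=B_ke_k-F(x_k)=B_ke_{k-1}-F(x_{k-1}).$$

Now substitute $F(x_j)=D_je_j$. □

The first equality in (2.2) yields the attraction theorem [2, Theorem 2.3]. Let $\|y\|_*=\|Ay\|$ and $\mu=\max\{\|A\|,\|A^{-1}\|\}$.

**Theorem 2.2.** *Let $0\le\overline\eta<q<1$. There is $\varepsilon>0$ such that, if $\|e_0\|,\|e_1\|\le\varepsilon$ and the residuals are chosen with $\|r_k\|\le\overline\eta\,\|F(x_k)\|$, then the iterates* (1.1) *are well defined, converge to $x^*$, and satisfy*

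$$\|e_{k+1}\|_*\le q\|e_k\|_*,\qquad k\ge1.\tag{2.3}$$

*If also $\|e_1\|\le\frac q{\mu^2}\|e_0\|$, then* (2.3) *holds for $k=0$ as well.*

*Proof.* When $B_k$ is nonsingular, (2.2) and $\|r_k\|\le\overline\eta\,\|D_ke_k\|$ give

$$\|e_{k+1}\|_*\le\|AB_k^{-1}\|\Big(\overline\eta\,\|D_kA^{-1}\|+\|(B_k-D_k)A^{-1}\|\Big)\|e_k\|_* .$$

The coefficient of $\|e_k\|_*$ depends only on $x_{k-1}$ and $x_k$, and by (2.1) it tends to $\overline\eta$ as these points tend to $x^*$. So there is a ball $U=\{x:\|x-x^*\|_*\le\delta\}$, $\delta>0$, such that $B_k$ is nonsingular and the coefficient is at most $q$ whenever $x_{k-1},x_k\in U$. In that case $x_{k+1}\in U$ too, and (2.3) follows by induction with $\varepsilon=\delta/\mu$. Under the last assumption, $\|e_1\|_*\le\mu\|e_1\|\le\frac q\mu\|e_0\|\le q\|e_0\|_*$. □

## 3. CONVERGENCE RATE OF THE INEXACT CHORD ITERATES

In this section $(x_k)$ is any sequence that satisfies (1.1) and converges to $x^*$. By (2.1), $B_k$ and $D_k$ tend to $A$, and they and their inverses are uniformly bounded for large $k$.

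**Definition 3.1.** [4] *A sequence $z_k\to z^*$ converges q-superlinearly if $\|z_{k+1}-z^*\|=o(\|z_k-z^*\|)$. It has r-order at least $p>1$ if $\limsup_k\|z_k-z^*\|^{1/p^k}<1$, that is, if there is $\theta\in(0,1)$ with*

$$\|z_k-z^*\|\le\theta^{p^k}\quad\text{for all large }k.$$

Constant factors do not affect the last property, since $C^{1/p^k}\to1$ for $C>0$. Neither does a shift of the index, which only replaces $\theta$ by a positive power of $\theta$.

We first recover [2, Theorem 3.3].

**Theorem 3.2.** *Let the iterates* (1.1) *converge to $x^*$. The convergence is q-superlinear if and only if $\|r_k\|=o(\|F(x_k)\|)$.*

*Proof.* Since $B_k-D_k\to0$, (2.2) gives $\|B_ke_{k+1}-r_k\|=o(\|e_k\|)$. Hence $\|B_ke_{k+1}\|=o(\|e_k\|)$ if and only if $\|r_k\|=o(\|e_k\|)$. For large $k$, the quantities $\|B_ke_{k+1}\|$ and $\|e_{k+1}\|$ are within constant factors of each other, and so are $\|F(x_k)\|=\|D_ke_k\|$ and $\|e_k\|$. □

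**Definition 3.3.** [5] *A second order divided difference of $F$ at $x,y,z$ is an operator $[x,y,z;F]\in\mathcal L(\mathbb R^n,\mathcal L(\mathbb R^n))$ with*

$$[x,y,z;F](z-x)=[y,z;F]-[x,y;F].$$

The definition used in [2] also requires consistency with $\frac12F''$, which we shall not need. The hypothesis made there is that $\|[x^*,x,y;F]\|\le K$ for all $x,y$ near $x^*$. By Definition 3.3 it implies

$$\big\|[x,y;F]-[x^*,x;F]\big\|\le K\|y-x^*\|\qquad\text{for all }x,y\text{ near }x^*.\tag{3.1}$$

The case $p=\varphi$ of the next theorem therefore contains [2, Theorem 3.9].

**Theorem 3.4.** *Assume* C1)–C3)*, let the iterates* (1.1) *converge to $x^*$, and let $1<p\le\varphi$.*

a) *If $x_k\to x^*$ with r-order at least $p$, then $r_k\to0$ with r-order at least $p$.*

b) *If* (3.1) *holds and $r_k\to0$ with r-order at least $p$, then $x_k\to x^*$ with r-order at least $p$.*

*Proof.* a) By (2.2), $\|r_k\|=O(\|e_{k+1}\|+\|e_k\|)$, and this is $O(\theta^{p^k})$ for some $\theta\in(0,1)$.

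b) For large $k$, the last expression in (2.2) and condition (3.1) give

$$\|B_ke_{k+1}-r_k\|\le\|B_k-D_{k-1}\|\,\|e_{k-1}\|\le K\|e_k\|\,\|e_{k-1}\|.\tag{3.2}$$

As $B_k^{-1}$ is bounded, there is $M>0$ with $\|e_{k+1}\|\le\frac M2\big(\|r_k\|+\|e_k\|\|e_{k-1}\|\big)$ for large $k$. Put $a_k=M\|e_k\|$. Since $a_k\to0$ and $(r_k)$ has r-order at least $p$, we can choose $m$ and $\theta\in(0,1)$ such that $a_{m-1},a_m<1$ and

$$a_{k+1}\le\tfrac12\big(M^2\|r_k\|+a_ka_{k-1}\big),\qquad M^2\|r_k\|\le\theta^{p^{k+1}}\qquad(k\ge m).$$

These inequalities persist when $\theta$ is increased. With $m$ fixed, take $\theta<1$ so close to $1$ that $a_k\le\theta^{p^k}$ for $k=m-1$ and $k=m$. This bound then holds for all $k\ge m$ by induction, because $p+1\ge p^2$ gives

$$a_{k+1}\le\tfrac12\big(\theta^{p^{k+1}}+\theta^{p^k+p^{k-1}}\big)\le\theta^{p^{k+1}}.$$

Thus $x_k\to x^*$ with r-order at least $p$. □

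**Remark 3.5.** The proof in [2] splits $B_ke_k-F(x_k)$ into a Taylor remainder and a term containing $B_k-F'(x^*)$, and estimates them by separate lemmas. It arrives at a recurrence involving the different powers $\|e_k\|^{\varphi}$ and $\|e_k\|\|e_{k-1}\|$, which it handles by a case distinction for the scaling constant and by further conditions on the starting index. Here the hypothesis bounds $B_k-D_{k-1}$ directly, and the only nonlinear term is $\|e_k\|\|e_{k-1}\|$. Choosing $\theta$ after $m$ starts the induction.

**Remark 3.6.** It makes no difference if divided differences are admitted only at distinct points. Then (1.1) presupposes $x_{k-1}\ne x_k$. If either of these points equals $x^*$, then $B_ke_{k+1}-r_k=0$ by (2.2). Otherwise (3.2) uses only the three distinct points $x^*,x_{k-1},x_k$.

Part b) also holds with (3.1) replaced by

$$\|[x,y;F]-A\|\le K(\|x-x^*\|+\|y-x^*\|)\qquad\text{for }x,y\text{ near }x^*,$$

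which is the conclusion of [2, Lemma 3.5]. Indeed, choose the index $j\in\{k-1,k\}$ with the smaller error. Then $\|B_k-D_j\|\le3K\max\{\|e_{k-1}\|,\|e_k\|\}$, so (2.2) bounds $\|B_ke_{k+1}-r_k\|$ by $3K\|e_k\|\|e_{k-1}\|$. The rest of the proof is unchanged.

**Remark 3.7.** Part b) fails for every $p>\varphi$. Let $n=1$, $x^*=0$, and let $F$ be a smooth function equal to $x/(1-x)$ on $[-\frac12,\frac12]$. On this interval $[x,y;F]=\frac1{(1-x)(1-y)}$, so (3.1) holds with $K=4$, and (1.1) with $r_k=0$ becomes $x_{k+1}=x_kx_{k-1}$. Starting from $x_0=\frac12$ and $x_1=2^{-\varphi}$ we get $x_k=2^{-\varphi^k}$, and hence $x_k^{1/p^k}\to1$ for $p>\varphi$.
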